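# How Often Can Weak Teachers Overrule Each Other?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weak teacher, in the sense of Urner, Ben-David and Shamir, labels an instance by averaging the true labels of similar instances. Narrowing the similarity produces a hierarchy of increasingly discerning teachers. We ask how often the verdict on a random instance can be overturned along such a hierarchy. For Gaussian, Laplace and Matérn similarities on $\mathbb R^n$, the expected number is bounded independently of the distribution and of the number of teachers. Its worst-case value is $(4/3)^{n/2}$, up to a factor $O(n\log n)$. For Cauchy-type similarities the dependence on the dimension disappears, and one bound holds in every separable metric space. As an application, a nearly best Gaussian teacher can be selected from any hierarchy with a validation sample of size $O(n/\epsilon^2)$, and this order is optimal.

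## 1 Introduction

Suppose that a medical scan is passed from a student to a resident, then to a fellow, and so on. Each of them judges it by recalling similar cases, and the more senior the reader, the stricter the notion of "similar". One reader may be confident that the finding is benign, the next that it is malignant, and the third that it is benign after all.

Urner, Ben-David and Shamir [15] model one such reader as a *weak teacher*, and they name hierarchies of teachers as a direction for further study. Their model suggests several questions. Can the teachers keep overruling each other on a typical instance? How many essentially different teachers can a hierarchy contain? How many expert labels does it take to find the best one?

If each teacher averaged over the cells of a partition refining the previous one, the opinions would form a martingale, and reversals would be rare. Similarity neighborhoods overlap, however, so a set of tiny probability can dominate the neighborhoods of almost all instances. We determine how much instability this can cause.

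### 1.1 Outline of our model and results

Fix the shape $f$ of the similarity and let its bandwidth vary over $(0,\infty)$. Let $N_\lambda(x)$ count how often the probability that the teacher labels $x$ with 1 changes by more than $\lambda$. Put

$$\kappa=\kappa_n=(4/3)^{n/2}\approx 1.155^n .$$

We prove four results.

1. For Gaussian similarity and **every** distribution on $\mathbb R^n\times\{0,1\}$, we have $\mathbb E N_\lambda\le Cn\log(2n)\,\kappa/\lambda^2$. The same holds for Laplace and Matérn similarities (Theorem 1, Corollary 1).
2. For **every** similarity that decays faster than all polynomials, and every $\lambda\le1/20$, some distribution has $\mathbb E N_\lambda\ge c\kappa/\lambda^2$ (Theorem 2).
3. For $f(r)=(1+r^2)^{-\beta}$, we have $\mathbb E N_\lambda\le C^{1+\beta}/\lambda^2$ in **every** separable metric space (Theorem 3).
4. The validation sample needed to select an $\epsilon$-optimal Gaussian teacher has size $\Theta(n/\epsilon^2)$, however long the hierarchy may be. The lower bound assumes that $\epsilon$ is not exponentially small (Theorem 4).

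We use none of the niceness, local conservativeness or Lipschitz assumptions of [15]. Section 3 defines the model, Section 4 explains where $\kappa$ comes from, Section 5 gives the selection algorithm, and Section 6 proves the theorems.

### 1.2 Previous work

The analyses in [15] and in Zhang and Chaudhuri [17] concern one weak teacher and one strong teacher.

Bounds on $N_\lambda$ are called *jump inequalities*. For martingales they go back to Lépingle [12], Pisier and Xu [14] and Bourgain [5]. They are also known for averages against Lebesgue measure [5, 11], for group measures with annular decay [10], for symmetric diffusion semigroups [13], and in the Ornstein–Uhlenbeck setting [6]. These results use regularity of the measure or a semigroup structure. Here the measure is arbitrary, and the teachers' averaging operators neither preserve it nor form a semigroup. The difference matters: against Lebesgue measure, Gaussian averages satisfy a dimension-free jump inequality [13], which Theorem 2 rules out in general.

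Several of our tools are borrowed. Comparing averages with a martingale, and treating short ranges of scales separately, is the standard scheme of [11]. Our martingale is the one behind stochastic localization [9]. Section 6.3 uses the classical linearization and $TT^*$ method of Kolmogorov, Seliverstov and Plessner.

Lemma 2 is the sharp Gaussian form of a covering lemma from kernel regression [7, 8], where the constant comes from a covering argument. For ball averages, Aldaz [1, 2] identified the sharp constants with kissing-type numbers. Our lower bound starts from a similar configuration, a center surrounded by points on a sphere.

Validation bounds for tuning a bandwidth usually grow with the number of candidates, or with the number of points that are averaged [7, Ch. 25], [4]. In our setting, where teachers average over the distribution on which they are tested, both dependencies vanish.

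## 2 Preliminaries

Let $(\mathcal X,\Delta)$ be a separable metric space. We write a distribution on $\mathcal X\times\{0,1\}$ as $P=(D,p)$, where $D$ is the marginal and $p(x)=\Pr(Y=1\mid X=x)$. Throughout, $(X,Y)\sim P$ and $v=\operatorname{Var}p(X)\le 1/4$. The letters $c,C$ denote positive absolute constants.

Let $\gamma_t$ be the density of $N(0,tI)$ on $\mathbb R^n$. Completing the square gives, for $0<a<2b$,

$$\int\frac{\gamma_a(w-x)^2}{\gamma_b(w-y)}\,dw=\Big(\frac{b^2}{a(2b-a)}\Big)^{n/2}\exp\frac{\|x-y\|^2}{2b-a}.\tag{1}$$

### 2.1 Similarity notions

**Definition 1.** A *profile* is a continuous non-increasing function $f:[0,\infty)\to[0,1]$ with $f(0)=1$. Its similarity at scale $t>0$ is $s_t(x,z)=f(\Delta(x,z)/\sqrt t)$.

**Example 1.** The *Gaussian* profile is $e^{-r^2/2}$, the *Laplace* profile is $e^{-r}$, and the *Cauchy-type* profiles are $f_\beta(r)=(1+r^2)^{-\beta}$ for $\beta>0$.

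In the Gaussian case we write

$$k_t(x,z)=e^{-\|x-z\|^2/2t},\qquad d_t(x)=\int k_t(x,z)\,dD(z).$$

## 3 Our modeling of hierarchies

As in [15], the teacher at scale $t$ labels $x$ with 1 with probability

$$\pi_t(x)=\frac{\int s_t(x,z)p(z)\,dD(z)}{\int s_t(x,z)\,dD(z)}.$$

A *hierarchy* is a set of scales. Our upper bounds concern the full hierarchy $(0,\infty)$, so they apply to all others.

**Definition 2.** For a real family $a=(a_t)$, the *jump count* $N_\lambda(a)$ is the supremum of all $N$ for which there are

$$t_1<t_1'\le t_2<t_2'\le\dots\le t_N<t_N'\quad\text{with}\quad |a_{t_i}-a_{t_i'}|>\lambda .$$

We write $N_\lambda(x)$ for the jump count of $t\mapsto\pi_t(x)$. For $\mu<1/2$, a *$\mu$-reversal* is a passage from $\pi_t(x)\le\mu$ to $\pi_t(x)\ge1-\mu$, or back.

The number of $\mu$-reversals is at most $N_\lambda(x)$ for every $\lambda<1-2\mu$. By continuity in $t$ and monotone convergence, it suffices to bound jump counts on finite hierarchies.

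**Example 2.** No bound holds for individual instances. On the line, put an atom of mass proportional to $\zeta^l$ at the point $\zeta^l$, for $l=1,\dots,L$, and label it by the parity of $l$. For small $\zeta$, the Gaussian teacher at scale $\zeta^{2l-1}$ gives the point $\zeta^L$ essentially the label of atom $l$. That point undergoes $L-1$ reversals.

We need two known facts [13, 14], whose short proofs we include.

**Lemma 1.**

(a) *If $(\xi_t)$ is a martingale, in either direction of time, with all variances at most $v$, then $\mathbb EN_\lambda(\xi)\le4v/\lambda^2$.*

(b) *If $\mathbb EN_\eta(\xi)\le A/\eta^2$ for all $\eta>0$, and $a_t=\mathbb E[\xi_t\mid X]$, then $\mathbb EN_\lambda(a)\le4A/\lambda^2$.*

*Proof.* (a) Stop each time the martingale has moved by more than $\lambda/2$ since the previous stop. Every jump larger than $\lambda$ forces a new stop. The stopped increments are orthogonal, so the expected number of stops is at most $v/(\lambda/2)^2$.

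(b) Given $X$, fix $N=N_\lambda(a)$ pairs witnessing the jumps. Then

$$\lambda N\le\mathbb E\Big[\sum_i|\xi_{t_i}-\xi_{t_i'}|\,\Big|\,X\Big]\le\frac{\lambda N}2+\int_{\lambda/2}^\infty\mathbb E[N_\eta(\xi)\mid X]\,d\eta .$$

Rearrange and take expectations. □

## 4 Geometric properties of similarities

The integral $\int k_t(x,y)/d_t(x)\,dD(x)$ measures how strongly the location $y$ is represented in other points' neighborhoods. We call it the *influence* of $y$. Its average over $y\sim D$ is 1.

### No location is too influential

**Lemma 2.** *For every $D$ on $\mathbb R^n$, every $y$, every $t>0$ and every $0<\theta<4$,*

$$\int\frac{k_t(x,y)^\theta}{d_t(x)}\,dD(x)\le\Big(\frac4{\theta(4-\theta)}\Big)^{n/2}.$$

*In particular, influence never exceeds $\kappa$.*

*Proof.* We may take $t=1$ and $y=0$. Let $\xi\sim N(0,I)$ and $h=\gamma_{\theta/2}/\gamma_1$. Then

$$k_1(x,z)=\mathbb Ee^{i\xi\cdot(x-z)},\qquad G(x):=k_1(x,0)^{\theta/2}=\mathbb E[h(\xi)e^{i\xi\cdot x}].$$

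For bounded $q\ge0$, Cauchy–Schwarz and the inequality $2q(x)q(z)\le q(x)^2+q(z)^2$ give

$$\Big(\int Gq\,dD\Big)^2\le\mathbb Eh^2\iint k_1(x,z)q(x)q(z)\,dD\,dD\le\mathbb Eh^2\int q^2d_1\,dD .$$

Take $q=G/d_1$ on a ball and $q=0$ outside it, and let the ball grow. This yields $\int G^2/d_1\,dD\le\mathbb Eh^2$. By (1), $\mathbb Eh^2$ is the stated constant. □

For $\theta=1$, equality holds when $D=N(y,tI)$.

### A center can dominate a whole sphere

**Lemma 3.** *Suppose $r^{2n/3}f(r)\to0$ as $r\to\infty$. Then some finitely supported probability measure $\nu$ on $\mathbb R^n\setminus\{0\}$ satisfies*

$$\int f(\|x-z\|)\,d\nu(z)\le\frac8\kappa f(\|x\|)\qquad\text{for all }x\in\operatorname{supp}\nu .$$

*Proof.* If $n\le3$, then $\kappa<2$, and a point mass close to the origin works.

Otherwise put $n'=n-3$, and let $R>0$ maximize $r^{2n'/3}f(r)$. Then $f(R\rho)\le\rho^{-2n'/3}f(R)$ for all $\rho>0$. Fix $x$ on the sphere of radius $R$, and draw $z$ uniformly from that sphere. The cosine $u$ of their angle has density $c_n(1-u^2)^{n'/2}$ with $c_n\le\sqrt{n/2\pi}$, and $\|x-z\|^2=R^2(2-2u)$. Hence

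$$\frac{\mathbb Ef(\|x-z\|)}{f(R)}\le c_n\int_{-1}^1e^{n'g(u)}du,\qquad g(u)=-\tfrac13\log2+\tfrac16\log(1-u)+\tfrac12\log(1+u).$$

We have $g(1/2)=\frac12\log\frac34$, $g'(1/2)=0$ and $g''\le-1/4$. The right side is therefore at most

$$c_n\sqrt{8\pi/n'}\,(3/4)^{n'/2}\le4(4/3)^{3/2}/\kappa<7/\kappa .$$

By uniform continuity, a fine enough discretization of the sphere satisfies the claim. □

## 5 Our selection algorithm

The *error* of teacher $t$ is the probability that its label differs from the true one:

$$\mathrm{Err}(t)=\mathbb E|\pi_t(X)-Y|.$$

Given a hierarchy of $K$ teachers, we seek an *$\epsilon$-optimal* one, meaning one whose error is within $\epsilon$ of the smallest. The algorithm is plain validation.

1. Draw $m$ independent instances and obtain their labels from the strong teacher.
2. For each instance, obtain $\lceil\log2K\rceil$ independent labels from each weak teacher.
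3. Output a teacher with the fewest disagreements with the strong labels.

We call the data collected in Steps 1 and 2 a *validation sample of size $m$*. A union bound shows that $m=O(\log K/\epsilon^2)$ suffices. Our jump inequalities will remove the dependence on $K$.

## 6 Analysis

We prove the upper bound for Gaussian teachers in 6.1 and the lower bound in 6.2. Heavy tails are treated in 6.3, and the algorithm in 6.4.

### 6.1 Gaussian teachers

In this subsection $\mathcal X=\mathbb R^n$ and $\pi_t$ is the Gaussian teacher. Let $B$ be a Brownian motion independent of $X$, and put

$$U_t=X+B_t,\qquad M_t=\pi_t(U_t).$$

The density of $U_t$ is $\rho_t=\gamma_t*D$. By Bayes' rule and independence of increments, $M_t=\mathbb E[p(X)\mid U_r,\ r\ge t]$. Thus the teachers' opinions *about a noisy copy of the instance* form a reverse martingale. In particular, the energies

$$\mathcal E(t,t')=\mathbb E(M_t-M_{t'})^2$$

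of non-overlapping intervals sum to at most $v$.

We must transfer this control to the instance itself, although $D$ may be singular with respect to every $\rho_t$. We do so on short windows of scales. For $\tau>0$, define

$$\sigma=\frac{\tau}{4n},\qquad S=8n\tau,\qquad I_\tau=[\tau,\tau+\sigma),\qquad a_\tau(x)=\mathbb E\,\pi_S(x+B_S),$$

$$H(x,y)=\frac{2k_\tau(x,y)}{d_\tau(x)},\qquad F_\tau(x)=\int H(x,y)\big(\pi_\sigma(y)-a_\tau(x)\big)^2\rho_\sigma(y)\,dy .$$

The function $F_\tau$ controls all teachers in the window at once.

**Lemma 4.** *For $t\in I_\tau$ we have $(\pi_t(x)-a_\tau(x))^2\le F_\tau(x)$. For non-overlapping intervals $[t_i,t_i']\subset I_\tau$ we have*

$$\sum_i\big(\pi_{t_i}(x)-\pi_{t_i'}(x)\big)^2\le4F_\tau(x).$$

*Proof.* We have $\rho_t=\gamma_{t-\sigma}*\rho_\sigma$ and $\pi_t\rho_t=\gamma_{t-\sigma}*(\pi_\sigma\rho_\sigma)$. So $\pi_t(x)$ is the mean of $\pi_\sigma$ under the probability density $\Pi_t(x,\cdot)\rho_\sigma$, where

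$$\Pi_t(x,y)=\frac{\gamma_{t-\sigma}(x-y)}{\rho_t(x)}=k_{t-\sigma}(x,y)\cdot\frac{(t/(t-\sigma))^{n/2}}{d_t(x)} .$$

On $I_\tau$, the first factor increases and is at most $k_\tau(x,y)$. The second decreases and is at most $(1-\frac1{4n})^{-n/2}/d_\tau(x)\le2/d_\tau(x)$. Hence $\Pi_t\le H$, and the total variation of $t\mapsto\Pi_t(x,y)$ on $I_\tau$ is at most $2H(x,y)$.

The first claim now follows from Jensen's inequality. For the second, let $\delta_i=\Pi_{t_i}(x,\cdot)-\Pi_{t_i'}(x,\cdot)$. Since $\int|\delta_i|\rho_\sigma\le2$, Cauchy–Schwarz gives

$$\big(\pi_{t_i}(x)-\pi_{t_i'}(x)\big)^2=\Big(\int\delta_i\,(\pi_\sigma-a_\tau(x))\rho_\sigma\Big)^2\le2\int|\delta_i|\,(\pi_\sigma-a_\tau(x))^2\rho_\sigma .$$

Sum over $i$, using $\sum_i|\delta_i|\le2H(x,\cdot)$. □

Next we charge $F_\tau$ to the energy of the martingale.

**Lemma 5.**

$$\mathbb EF_\tau(X)\le4\kappa\,\mathcal E(\sigma,S)+16\kappa\sum_{i\ge0}2^{-i}\,\mathcal E(4^iS,4^{i+1}S).$$

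*Proof.* Let $\mathbb E_x$ refer to $U$ started from $x$ at time $0$, and $\mathbb E'_y$ to $U$ started from $y$ at time $\sigma$. Then $a_\tau(x)=\mathbb E_xM_S$. Put $g(y)=\mathbb E_y'M_S$, so that

$$(\pi_\sigma(y)-a_\tau(x))^2\le2(\pi_\sigma(y)-g(y))^2+2(g(y)-a_\tau(x))^2.\tag{2}$$

*The first term.* Lemma 2 gives $\int H(x,y)\,dD(x)\le2\kappa$. Jensen's inequality gives $\int(\pi_\sigma-g)^2\rho_\sigma\le\mathcal E(\sigma,S)$. So this term contributes at most $4\kappa\,\mathcal E(\sigma,S)$.

*The second term.* Put

$$r_i=4^iS,\qquad\phi_i=M_{r_i}-M_{r_{i+1}},\qquad e_i(y)=\mathbb E'_y\phi_i^2 .$$

Then $\int e_i\rho_\sigma=\mathcal E(r_i,r_{i+1})$. The variable $\phi_i$ depends only on the path from time $r_i$ onward. On that part of the path, the likelihood ratio of the two laws is

$$\Lambda_i=\frac{\gamma_{r_i}(U_{r_i}-x)}{\gamma_{r_i-\sigma}(U_{r_i}-y)} .$$

By (1),

$$\mathbb E_y'\Lambda_i^2\le\exp\frac{\|x-y\|^2+n\sigma^2/(2r_i)}{r_i-2\sigma}\le\exp(4^{-i}b),\qquad b:=\frac{\|x-y\|^2+\tau}{4n\tau}.$$

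Convexity of the exponential gives $\mathbb E'_y(\Lambda_i-1)^2\le4^{-i}e^b$. By Cauchy–Schwarz,

$$|\mathbb E_x\phi_i-\mathbb E'_y\phi_i|\le2^{-i}e^{b/2}\sqrt{e_i(y)}.$$

In the same way $\mathbb E_xM_{r_i}-\mathbb E'_yM_{r_i}\to0$, since $M$ is bounded. We may therefore telescope:

$$(g(y)-a_\tau(x))^2\le e^b\Big(\sum_i2^{-i}\sqrt{e_i(y)}\Big)^2\le2e^b\sum_i2^{-i}e_i(y).$$

Finally, $e^b\le e^{1/4}k_\tau(x,y)^{-1/(2n)}$. Lemma 2 with $\theta=1-\frac1{2n}$ yields

$$\int H(x,y)\,e^b\,dD(x)\le2e^{1/4}\theta^{-n/2}\kappa\le2\sqrt2\,e^{1/4}\kappa<4\kappa .$$

So the second term of (2) contributes at most $16\kappa\sum_i2^{-i}\mathcal E(r_i,r_{i+1})$. □

Summing over windows gives our main upper bound.

**Theorem 1.** *For the Gaussian profile, every distribution $P$ on $\mathbb R^n\times\{0,1\}$ and every $\lambda>0$,*

$$\mathbb EN_\lambda(X)\le C\,n\log(2n)\,(4/3)^{n/2}\,\frac{v}{\lambda^2}.$$

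*Proof.* Let $\tau_j=(1+\frac1{4n})^j$ for $j\in\mathbb Z$. The windows $I_{\tau_j}$ partition $(0,\infty)$. Put $F=\sum_jF_{\tau_j}$.

For $0<b<b'$, the intervals $[b\tau_j,b'\tau_j]$ split, by residue classes of $j$, into at most $1+5n\log(b'/b)$ non-overlapping families. Each family has total energy at most $v$. Since $S/\sigma=32n^2$, Lemma 5 gives

$$\mathbb EF(X)\le Cn\log(2n)\,\kappa v.\tag{3}$$

For $t\in I_{\tau_j}$, write $\pi_t=a_{\tau_j}+\varepsilon_t$. We claim that any non-overlapping intervals $[t_i,t_i']$ satisfy

$$\sum_i(\varepsilon_{t_i}-\varepsilon_{t_i'})^2\le8F .$$

Intervals contained in a single window contribute at most $4F$ in total, by Lemma 4. For the others, bound the summand by $2\varepsilon_{t_i}^2+2\varepsilon_{t'_i}^2$. Each window contains at most one left endpoint and one right endpoint of such intervals. By Lemma 4 again, they contribute at most $4F$.

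A jump of $\pi$ larger than $\lambda$ forces a jump larger than $\lambda/2$ in one of its two parts. Hence

$$N_\lambda(x)\le N_{\lambda/2}\big((a_{\tau_j}(x))_j\big)+32F(x)/\lambda^2 .$$

Since $a_{\tau_j}(X)=\mathbb E[M_{8n\tau_j}\mid X]$, Lemma 1 bounds the expectation of the first term by $64v/\lambda^2$. The second is bounded by (3). □

**Corollary 1.** *Theorem 1 holds, with a constant four times larger, for every profile*

$$f(r)=\int_{\mathbb R}\exp(-r^2/2e^u)\,h(u)\,du$$

*in which $h$ is a log-concave probability density.*

*Proof.* The $f$-teacher at scale $t$ is the average of the Gaussian teachers $\pi_{e^u}(x)$ under the density proportional to $d_{e^u}(x)h(u-\log t)$. By log-concavity, these densities have monotone likelihood ratio in $t$. Their quantile functions $u_{t,x}(\cdot)$ are therefore non-decreasing in $t$.

Let $V$ be uniform on $(0,1)$ and independent of $X$, and set $\xi_t=\pi_{\exp u_{t,X}(V)}(X)$. A monotone change of time creates no jumps, so $N_\eta(\xi)\le N_\eta(X)$. The $f$-teacher equals $\mathbb E[\xi_t\mid X]$, and Lemma 1(b) applies. □

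The choice $h(u)\propto\exp(au-e^u/2)$ with $a>0$ gives the Matérn profiles, among them the Laplace profile at $a=1/2$. The choice $h(u)\propto\exp(-\beta u-e^{-u}/2)$ gives $f_\beta$.

### 6.2 A lower bound for all light-tailed similarities

By Lemma 3, a center carrying about a $1/\kappa$ share of the mass can dictate the verdict on everything around it. We repeat this at about $\kappa$ separate scales.

Let $f$ and $\nu$ be as in Lemma 3, and fix $\alpha\in(0,1)$. Take independent *digits* $\omega_0,\dots,\omega_L$ in $\mathbb R^n$. The digit $\omega_0$ has finite support, and the others have law $\alpha\delta_0+(1-\alpha)\nu$. Let $D$ be the law of

$$X=\sum_{l=0}^L\zeta^l\omega_l .$$

For small $\zeta$, the point $X$ determines its digits. Let $p$ be any $[0,1]$-valued function of the digits, and put $p_l=\mathbb E[p\mid\omega_0,\dots,\omega_l]$.

**Lemma 6.** *As $\zeta\to0$, the following hold uniformly in $p$.*

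(a) *$\pi_{\zeta^{2l+1}}(X)\to p_l$ for $0\le l\le L$.*

(b) *If $l\ge1$ and $\omega_l\ne0$, then $\pi_{\zeta^{2l}}(X)$ tends to a convex combination of the values $p_l(\omega_0,\dots,\omega_{l-1},w)$ in which $w=0$ has weight at least $\alpha/(\alpha+8/\kappa)$.*

*Proof.* If $X'$ first differs from $X$ at digit $i$, then $\|X-X'\|=\zeta^i(\|\omega_i-\omega_i'\|+O(\zeta))$. At scale $\zeta^{2l+1}$, their similarity tends to 0 if $i\le l$ and to 1 otherwise. This proves (a).

At scale $\zeta^{2l}$, the similarity tends to 0 if $i<l$ and to $f(\|\omega_l-\omega_l'\|)$ otherwise. The unnormalized weight of $w=0$ is thus $\alpha f(\|\omega_l\|)$. By Lemma 3, all other values together have weight at most $(8/\kappa)f(\|\omega_l\|)$. The convergence is uniform because the finitely many weights do not depend on $p$. □

**Theorem 2.** *Let $f$ be any profile with $r^{2n/3}f(r)\to0$ as $r\to\infty$.*

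(a) *For each $0<\lambda\le1/20$, some $P$ on $\mathbb R^n\times\{0,1\}$ has $\mathbb EN_\lambda(X)\ge c\,(4/3)^{n/2}/\lambda^2$.*

(b) *For each $0<\mu<1/2$, there is a $P$ under which, with probability at least $1/2$, the instance undergoes at least $\mu(4/3)^{n/2}/32-2$ $\mu$-reversals.*

*In both cases $P$ can have finite support and deterministic labels.*

*Proof.* Take $\omega_0=0$.

(a) Set

$$\alpha=\min\{1/4,\,8/\kappa\},\qquad\eta=5\lambda,\qquad L=\lceil1/(32\alpha\eta^2)\rceil .$$

Start from $p_0=1/2$, and call level $l$ *active* if $p_{l-1}\in[1/4,3/4]$. At an active level put

$$p_l=p_{l-1}+\eta(\mathbf 1\{\omega_l=0\}-\alpha),$$

and otherwise put $p_l=p_{l-1}$. This is a $[0,1]$-valued martingale, and we take $p=p_L$. Since $\operatorname{Var}p_{l-1}\le(L-1)\alpha\eta^2\le1/32$, each level is active with probability at least $1/2$.

Consider an active level with $\omega_l\ne0$.

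- If $\alpha=1/4$, then $|p_l-p_{l-1}|=\eta/4$.
- If $\alpha<1/4$, the weight in Lemma 6(b) is at least $1/2$. So the limit of $\pi_{\zeta^{2l}}(X)$ exceeds $p_{l-1}$ by at least $\eta(1/2-\alpha)\ge\eta/4$.

Since $\eta/4>\lambda$, in both cases there is a jump within $[\zeta^{2l+1},\zeta^{2l-1}]$ once $\zeta$ is small. Hence $\mathbb EN_\lambda\ge3L/8\ge c\kappa/\lambda^2$.

(b) Set $\alpha=16/(\mu\kappa)$ and $L=\lfloor\mu\kappa/32\rfloor$. We may assume $L\ge2$. Let $p$ be the parity of the first $l\ge1$ with $\omega_l=0$, and let $p=0$ if there is no such $l$. With probability at least $1-L\alpha\ge1/2$, there is none. On that event, Lemma 6(b) puts the limit of $\pi_{\zeta^{2l}}(X)$ within $\mu/2$ of the parity of $l$, for every $l$. This gives $L-1$ reversals.

To make the labels deterministic, split each atom into two nearby atoms labeled 1 and 0, with mass shares $p$ and $1-p$. The finitely many strict inequalities used above persist by continuity. □

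### 6.3 Heavy-tailed teachers

Under a polynomially decaying similarity, points equally far from a common center are comparably similar to each other. A light center can then no longer dominate them. We now work in an arbitrary separable metric space with the profile $f_\beta$. Put

$$W_u(y)=\int(u+\Delta(y,z)^2)^{-\beta}dD(z),\qquad T_u(y,z)=\frac{\sqrt u\,(u+\Delta(y,z)^2)^{-\beta-1/2}}{W_u(y)} .$$

**Lemma 7.** *We have $\int T_u(y,z)\,dD(z)\le1$ and $\int T_u(y,z)\,dD(y)\le2\cdot16^\beta$.*

*Proof.* The first bound is immediate. For the second, partition the space into the shells

$$A_j=\{y:\ 4^ju\le u+\Delta(y,z)^2<4^{j+1}u\},\qquad j\ge0 .$$

Any $y,y'\in A_j$ satisfy $u+\Delta(y,y')^2\le4^{j+2}u$. For $y\in A_j$ this gives $W_u(y)\ge D(A_j)(4^{j+2}u)^{-\beta}$. The integral of $T_u(\cdot,z)$ over $A_j$ is therefore at most $2^{-j}16^\beta$. □

No Brownian motion is available in this generality, so we argue by duality.

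**Theorem 3.** *For the profile $f_\beta$, every separable metric space, every $P$ and every $\lambda>0$,*

$$\mathbb EN_\lambda(X)\le24(1+\beta)^2\,16^\beta\,\frac v{\lambda^2}.$$

*Proof.* Define

$$q_u(x,z)=\beta(u+\Delta(x,z)^2)^{-\beta-1},\qquad Q_u(x)=\int q_u(x,z)\,dD(z),\qquad R_u(x,z)=\frac{q_u(x,z)}{Q_u(x)} .$$

We also write $R_u$ for the averaging operator with this kernel. Since $(t+\Delta^2)^{-\beta}=\int_t^\infty q_u\,du$,

$$\pi_t(x)=\int_t^\infty\frac{Q_u(x)}{W_t(x)}\,(R_up)(x)\,du .$$

*Linearization.* Fix a finite hierarchy, and let $N(x)$ be the jump count on it. Choose witnessing pairs $(t_i,t_i')$ and signs $e_i$, measurably in $x$, so that

$$\lambda N(x)\le\sum_ie_i\big(\pi_{t_i}(x)-\pi_{t_i'}(x)\big)=\int_0^\infty b(x,u)\,(R_up)(x)\,du,$$

where

$$b(x,u)=Q_u(x)\sum_ie_i\Big(\frac{\mathbf 1\{u>t_i\}}{W_{t_i}(x)}-\frac{\mathbf 1\{u>t_i'\}}{W_{t_i'}(x)}\Big).$$

These coefficients have three properties.

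1. $\int b\,du=0$ and $\int|b|\,du\le2N(x)$. Indeed, each pair contributes a difference of two probability densities.
2. $|b(x,u)|\le2Q_u(x)/W_u(x)$. Indeed, $t\mapsto\mathbf 1\{u>t\}/W_t$ increases to at most $1/W_u$ and then drops to 0.
3. $|\int_0^rb\,du|\le1$ for every $r$. Indeed, $\int_0^r\mathbf 1\{u>t\}\,Q_u/W_t\,du=(1-W_r/W_t)_+$ is monotone in $t$ and lies in $[0,1]$.

Let $\Phi(z)=\iint b(x,u)R_u(x,z)\,du\,dD(x)$. By Property 1, $\int\Phi\,dD=0$. Hence

$$\lambda\,\mathbb EN\le\int p\,\Phi\,dD\le\sqrt v\,\|\Phi\|_{L^2(D)}.\tag{4}$$

*The norm of $\Phi$.* Expand the square and use the symmetry between the two scale variables. With $G=R_r(x,\cdot)$, this gives

$$\|\Phi\|^2=2\iint b(x,r)J(x,r)\,dr\,dD(x),\qquad J(x,r)=\int\!\!\int_0^rb(y,u)\,(R_uG)(y)\,du\,dD(y).$$

Split $R_uG=G+(R_uG-G)$. By Property 3 and $\int G\,dD=1$, the first part contributes at most 1 to $|J|$.

For the second part, note that $\log G$ is Lipschitz with constant $(\beta+1)/\sqrt r$. The logarithmic mean is at most the arithmetic mean, so

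$$|G(z)-G(y)|\le\frac{(\beta+1)\Delta(y,z)}{\sqrt r}\cdot\frac{G(y)+G(z)}2 .$$

Together with Property 2, this yields

$$|b(y,u)|\,|R_uG(y)-G(y)|\le\frac{\beta(\beta+1)}{\sqrt{ur}}\int T_u(y,z)\,(G(y)+G(z))\,dD(z).$$

Integrate over $y$ using Lemma 7, and then over $u\in(0,r)$. We obtain

$$|J|\le1+2\beta(\beta+1)(1+2\cdot16^\beta)\le6(1+\beta)^216^\beta .$$

The same estimate holds with $|b|$ in place of $b$ if the leading 1 is replaced by $2\max N$. So all the integrals converge absolutely.

Property 1 now gives $\|\Phi\|^2\le24(1+\beta)^216^\beta\,\mathbb EN$. Substituting into (4) proves the theorem. □

**Corollary 2.** *For the profile $f_\beta$ on $\mathbb R^n$, with $\beta\ge1$ and $\lambda\le1/20$,*

$$c\,e^{c\min\{n,\beta\}}\le\lambda^2\sup_P\mathbb EN_\lambda(X)\le C\,e^{C\min\{n,\beta\}}.$$

*Proof.* The upper bound combines Corollary 1 and Theorem 3. For the lower bound, apply Theorem 2 in a subspace of dimension $\min\{n,\lfloor2\beta\rfloor\}$. □

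### 6.4 Sample complexity analysis

A jump inequality limits the number of essentially different teachers. The *width* of a set of teachers is the $L^2(D)$ norm of $\max_t\pi_t-\min_t\pi_t$, where $t$ ranges over the set.

**Lemma 8.** *Suppose $\mathbb EN_\lambda(X)\le A/\lambda^2$ for all $\lambda$. Then, for $0<\eta\le1$, every finite hierarchy splits into at most $1+3A\eta^{-2}\log(2/\eta)$ consecutive blocks of width at most $\eta$.*

*Proof.* Form maximal blocks greedily, and suppose there are $J+1$ of them. Extend each of the first $J$ by the next teacher. Each extended block has width above $\eta$, and these blocks overlap only at endpoints. Their pointwise oscillations $o_1,\dots,o_J$ satisfy

$$\sum_jo_j(x)^2\le\frac{J\eta^2}4+\int_{\eta/2}^12\lambda N_\lambda(x)\,d\lambda .$$

Taking expectations gives $\frac34J\eta^2\le2A\log(2/\eta)$. □

**Theorem 4.**

(a) *Let $f$ be Gaussian or as in Corollary 1. For every $P$ on $\mathbb R^n\times\{0,1\}$ and every finite hierarchy, the algorithm of Section 5 finds an $\epsilon$-optimal teacher with probability at least $1-\delta$, provided that*

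$$m\ge C\,\frac{n+\log(1/\delta)}{\epsilon^2}.$$

*For $f_\beta$, the same holds in every separable metric space with $1+\beta$ in place of $n$.*

(b) *Let $f$ be as in Theorem 2, let $n\ge C$, and let $\kappa^{-1/10}\le\epsilon\le1/200$. There is a hierarchy on which every rule that finds an $\epsilon$-optimal teacher from a validation sample, with probability at least $199/200$ under every $P$, needs $m\ge cn/\epsilon^2$.*

*Proof.* (a) Let $\ell_t(x,y)=|\pi_t(x)-y|$, and let $\widehat{\mathrm{Err}}(t)$ be its sample mean. Each block in Lemma 8 gives a bracket $[\min_t\ell_t,\max_t\ell_t]$ of $L^2(P)$ size at most $\eta$.

We use the bracketing maximal inequality [16, Corollary 19.35]. For a $[0,1]$-valued class with $L^2(P)$ bracketing numbers $N_{[\,]}(\eta)$, it bounds the expected uniform deviation of the sample means by

$$\frac C{\sqrt m}\int_0^1\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta .$$

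Here this is at most $C\sqrt{\log(2+A)/m}$. Theorem 1 and Corollary 1 give $\log(2+A)\le Cn$. For $f_\beta$, Theorem 3 gives $\log(2+A)\le C(1+\beta)$. By the bounded differences inequality, $\max_t|\widehat{\mathrm{Err}}(t)-\mathrm{Err}(t)|\le\epsilon/4$ with probability at least $1-\delta/2$.

Now condition on the strongly labeled sample. The observed disagreement rate of teacher $t$ averages $m\lceil\log2K\rceil$ independent indicators and has mean $\widehat{\mathrm{Err}}(t)$. By Hoeffding's inequality, all these rates are within $\epsilon/4$ of their means, except with probability at most

$$2K\exp(-m\lceil\log2K\rceil\epsilon^2/8)\le\delta/2 .$$

When both events hold, the output is $\epsilon$-optimal.

(b) Use the construction of 6.2 with

$$d=\lfloor\tfrac14\log_2\kappa\rfloor,\qquad L=2^d,\qquad\alpha=\kappa^{-1/2}.$$

Let $\omega_0$ be uniform on a set $\Omega$ of $d$ points, and let $h_1,\dots,h_L$ list all functions $\Omega\to\{0,1\}$. The hierarchy consists of the scales $\zeta^{2l}$ for $1\le l\le L$.

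Given $q:\Omega\to[0,1]$, define $p=h_l(\omega_0)$ if $l\ge1$ is the first index with $\omega_l=0$, and $p=q(\omega_0)$ if there is no such index. The second case has probability at least $1-\kappa^{-1/4}$. In that case Lemma 6(b) gives

$$|\pi_{\zeta^{2l}}(X)-h_l(\omega_0)|\le9\kappa^{-1/2}\qquad\text{for all }l,$$

for a small $\zeta$ that does not depend on $q$. Let $P_q$ be the distribution with uniform marginal on $\Omega$ and label probabilities $q$. For large $n$, the error of teacher $l$ is then within $2\kappa^{-1/4}\le\epsilon/2$ of the error of $h_l$ under $P_q$.

We may assume $m\le n/\epsilon^2$. Given $m$ examples from $P_q$, simulate a validation sample by drawing the remaining digits from $\nu$ and letting teacher $l$ always answer $h_l(\omega_0)$. The total variation distance from a genuine validation sample is at most

$$m\big(\kappa^{-1/4}+9L\lceil\log2L\rceil\kappa^{-1/2}\big)\le10n^2\kappa^{-1/20},$$

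which is below $1/200$ for large $n$.

A successful selection rule thus learns the class of all functions on $d$ points, under the uniform marginal, to excess error $2\epsilon$ with failure probability at most $1/100$. Learning this class to excess error $\epsilon'<1/64$, with failure probability below $1/64$, requires $d/(320\epsilon'^2)$ examples [3, Theorem 5.2]. The proof there uses the uniform marginal and averages over $q$, so it also covers randomized learners. Since $d\ge cn$, the claim follows. □

**Discussion.** The teachers in a Gaussian hierarchy differ in a single real parameter. Nevertheless, in the worst case, choosing among them takes the same order of validation examples as learning a halfspace in $\mathbb R^n$, and it never takes more. The dependence on $n$ comes from the tail of the similarity. Teachers who keep a polynomially small weight on remote cases are stable in every dimension.

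## 7 Concluding remarks

For Gaussian, Laplace and Matérn teachers, Theorems 1 and 2 and Corollary 1 determine the dependence of the worst-case jump count on $\lambda$, and its exponential growth rate $2/\sqrt3$ per dimension. They leave a gap of order $n\log n$, and we expect the lower bound to be the correct order. The lower bound in Theorem 4 concerns validation samples. It does not apply to learners that may also collect unlimited weak labels on other instances, for whom the trade-off between the two kinds of labels remains to be determined.
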